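# Sparsity versus Error in Full-Rank Least Squares: NP-Hardness and a Stepwise Tikhonov Method that is Optimal up to a Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to a constant factor, how model size can be traded for accuracy in polynomial-time subset selection. The regression matrix has full column rank, and its Gram matrix has condition number at most a fixed constant $\kappa$. A method may use $s$ times as many variables as a reference model, and may incur $r$ times its squared error. We prove that this task is NP-hard when $sr\le\kappa/8$. When $sr>4\kappa$, it is solved by stepwise Tikhonov regularisation (STIR) or one of its two limiting forms, provided that variables are ranked by cost reduction. The regularisation constant selects the point on the trade-off. The original ranking by coefficient magnitude can need a quadratically larger size factor. The case $r=1$ establishes, assuming only $\mathrm P\ne\mathrm{NP}$, the linear condition-number barrier conjectured by Axiotis and Sviridenko. That barrier was previously known with a loss in the exponent and under a small-set expansion hypothesis. For fixed $\kappa$ and assuming $\mathrm P\ne\mathrm{NP}$, the best approximation factors are $\Theta(\kappa)$ for best subset selection and $\Theta(\sqrt\kappa)$ for $\ell_0$-penalised least squares.**

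***Index Terms*—sparse representations, least squares, forward selection, hardness of approximation.**

## I. Introduction

A genotypic predictor of drug resistance should fit the data well and involve few mutations. Delgado, Chen and Middleton [1] built such predictors for HIV-1 with STIR, a method that starts from a ridge estimate and releases one variable at a time from the penalty. They compared methods by plotting error against cardinality, on data with many more isolates than mutations. They also reported that a regularisation constant between the extreme eigenvalues of the Gram matrix performs well. Their study raises two questions. Which curve of error against cardinality can an efficient method guarantee? What does the regularisation constant contribute to that curve?

Without assumptions on the regressors, subset selection is NP-hard [2] and is also hard to approximate [3]. Positive results therefore involve a condition number $\kappa$. Greedy methods approach the error of the best model with $\gamma$ variables by using about $\kappa\gamma$ variables, up to logarithmic factors [2], [4], [5]. Axiotis and Sviridenko [6] obtained $O(\kappa\gamma)$ variables by adaptive regularisation, and conjectured that the linear dependence on $\kappa$ cannot be improved.

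The closest earlier lower bound is due to Lin, Mirrokni and Woodruff [7]. Under a randomised exact-volume form of the Small-Set Expansion Hypothesis, they exclude $O(\gamma\kappa^{1-\delta})$ variables for each fixed $\delta>0$. There, $\kappa$ is a restricted condition number and the error must be essentially optimal. A different type of lower bound, for statistical prediction risk, appears in [8].

The current paper treats size and error together. For full-rank problems with fixed $\kappa$, we show that the boundary of tractability is
$$
(\text{size factor})\times(\text{error factor})\asymp\kappa .
$$
The main result is the lower bound. It strengthens [7] in four respects:

- It rests on NP-hardness alone.
- It is linear in $\kappa$.
- It holds when the whole Gram matrix has condition number at most $\kappa$.
- It covers every error factor.

The matching upper bound uses the recursion of [1]. The range of regularisation constants suggested there covers the whole boundary, apart from a factor of two at each end.

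Our reduction follows a method developed for norm and subspace problems by Guruswami, Raghavendra, Saket and Wu [9], and by Briët, Regev and Saket [10]. That method imposes label consistency by linear equations and then applies a central limit theorem. We use it with a skewed random variable and a constant response. A valid labelling then cancels the response on most coordinates, whereas symmetric fluctuations cannot.

Section II states the problem. Section III analyses stepwise Tikhonov selection, and Section IV gives the lower bound. Section V treats three common criteria for choosing a predictor, and Section VI concludes. The proofs are collected in Appendix A.

*Notation and basic definitions:* We write $\|x\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero elements, and $\|x\|_M^2=x^\top Mx$. The relation $M\preceq N$ means that $N-M$ is positive semi-definite. The $\ell$-th column of $M$ is $M_{\ell-col}$, and $\mathbf 1$ is the vector of ones. For $s\ge1$, let
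$$
\varphi(s)=\big(\sqrt s-\sqrt{s-1}\big)^2,\qquad\text{so that}\qquad \frac1{4s}<\varphi(s)\le\frac1s .
$$

## II. Problem formulation

We are given $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$, a cardinality $\gamma$, and numbers $0<\alpha\le\beta$ such that the Gram matrix $G=A^\top A$ satisfies
$$
\alpha I\preceq G\preceq\beta I. \tag{1}
$$
Define
$$
f(x)=\|y-Ax\|^2,\qquad f_\gamma=\min_{\|u\|_0\le\gamma}f(u).
$$
If $b=G^{-1}A^\top y$ is the least squares estimate, then $f(x)=f(b)+\|x-b\|_G^2$.

*Definition 1:* Let $s,r\ge1$. A vector $x$ is an $(s,r)$-*approximation* if
$$
\|x\|_0\le\lceil s\gamma\rceil\quad\text{and}\quad f(x)\le r f_\gamma. \tag{2}
$$
The class $\mathcal C(\kappa)$ consists of the instances with rational data and $\beta/\alpha\le\kappa$. □

In all complexity statements, $\kappa$, $s$ and $r$ are arbitrary fixed constants, while $m$, $n$ and $\gamma$ are part of the input.

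One point of the trade-off is elementary. Let $x$ retain the $\gamma$ elements of $b$ with the largest magnitude. For every $u$ with $\|u\|_0\le\gamma$,
$$
\|x-b\|_G^2\le\beta\|x-b\|^2\le\beta\|u-b\|^2\le\frac\beta\alpha\|u-b\|_G^2. \tag{3}
$$
Thresholding therefore gives a $(1,\kappa)$-approximation.

## III. Stepwise Tikhonov selection

Throughout this section, $\kappa=\beta/\alpha$.

### A. The recursion

Fix $\rho>0$. For a selected set $\mathcal S^{(k)}$, let $x^{(k)}$ minimise
$$
f(x)+\rho\sum_{i\notin\mathcal S^{(k)}}x_i^2 . \tag{4}
$$
By [1, Theorem 1], these minimisers obey the recursion in Table I, and selecting $\ell$ reduces the optimal cost by $\rho\,(x_\ell^{(k)})^2/d_\ell^{(k)}$. We consider two selection rules:
$$
\text{cost rule: }\ \ell\in\arg\max_{i\notin\mathcal S^{(k)}}\frac{(x_i^{(k)})^2}{d_i^{(k)}},
\qquad
\text{magnitude rule: }\ \ell\in\arg\max_{i\notin\mathcal S^{(k)}}\frac{|x_i^{(k)}|}{d_i^{(k)}}. \tag{5}
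$$
The magnitude rule is the one proposed in [1]. The cost rule is the criterion of Orthogonal Least Squares (OLS), which was implemented with this recursion in [11].

**TABLE I. Stepwise Tikhonov selection.**

1. Set $\mathcal S^{(0)}=\emptyset$, $Z^{(0)}=(G/\rho+I)^{-1}$ and $x^{(0)}=Z^{(0)}A^\top y/\rho$.
2. For $k=0,\dots,p-1$:
   - Put $d_i^{(k)}=1-Z_{i,i}^{(k)}$, choose $\ell$ by (5), and set $\mathcal S^{(k+1)}=\mathcal S^{(k)}\cup\{\ell\}$.
   - Set $x^{(k+1)}=x^{(k)}+x_\ell^{(k)}Z^{(k)}_{\ell-col}/d_\ell^{(k)}$.
   - Set $Z^{(k+1)}=Z^{(k)}+Z^{(k)}_{\ell-col}(Z^{(k)}_{\ell-col})^\top/d_\ell^{(k)}$.
3. Return the least squares fit $\hat x^{(p)}$ supported on $\mathcal S^{(p)}$.

### B. The role of the regularisation constant

*Theorem 1:* Assume (1), let $\rho>0$, and put
$$
r=\frac{\beta+\rho}{\alpha+\rho}. \tag{6}
$$
With the cost rule,
$$
f(\hat x^{(p)})-f(b)\le r\,\big(f_\gamma-f(b)\big) \tag{7}
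$$
for every $y$, every $\gamma$, and every $p\le n$ with $p\ge\min\{n,\,4(\kappa/r)\gamma\}$. With the magnitude rule, (7) holds when $p\ge\min\{n,\,4(\kappa/r)^2\gamma\}$. □

*Proof:* See Appendix A. ■

Inequality (7) implies $f(\hat x^{(p)})\le rf_\gamma$. Thus $\rho$ splits the condition number into two factors. The factor $r$ is paid in error, and the factor $\kappa/r$ is paid in model size. A single run serves all values of $\gamma$.

The limit $\rho\to0$ corresponds to thresholding, with $r=\kappa$. The limit $\rho\to\infty$ corresponds to ordinary OLS, with $r=1$. Over the range $\alpha\le\rho\le\beta$ suggested in [1], $r$ decreases from $(\kappa+1)/2$ to $2\kappa/(\kappa+1)$.

*Corollary 1:* If $sr>4\kappa$, an $(s,r)$-approximation can be computed in polynomial time on $\mathcal C(\kappa)$, by Table I with the cost rule or by one of these two limiting methods. □

The next result shows that both step counts in Theorem 1 have the correct dependence on $\kappa/r$.

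*Proposition 1:* Let $\alpha,\beta,\rho$ satisfy $\kappa/r\ge13$, with $r$ as in (6). For each integer $N\ge1$, there is an instance satisfying (1) with $f_2=0$ and the following properties:

- The magnitude rule has $f(\hat x^{(N)})>0$ if $N<(\kappa/r)^2/100$.
- The cost rule has $f(\hat x^{(N)})>0$ if $N<(\kappa/r)/20$. □

## IV. Limits of polynomial-time selection

We now show that no efficient method improves on the cost rule by more than a constant factor. All of our hardness results follow from one gap theorem.

*Theorem 2:* Fix rational numbers $q>1$ and $\sigma,\varepsilon\in(0,1)$. There is a polynomial-time reduction from an NP-hard promise problem with the following properties. It produces a rational symmetric $n\times n$ matrix $A$ whose eigenvalues lie in $\{\sigma,1\}$, with $n/q$ an integer. For $y=\mathbf 1$:

1. On a yes-instance, some $u$ has $\|u\|_0=n/q$ and $f(u)=\sigma^2(q-1)n$.
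2. On a no-instance, every $x\in\mathbb R^n$ satisfies
$$
f(x)+2\|x\|_0\ge(1-\varepsilon)n. \tag{8}
$$

□

*Proof:* See Appendix A. ■

Optimising over $q$ gives the main result.

*Theorem 3:* Fix $\kappa,s,r\ge1$ such that
$$
r<\kappa\,\varphi(2s). \tag{9}
$$
This holds, in particular, when $sr\le\kappa/8$. Then computing an $(s,r)$-approximation on $\mathcal C(\kappa)$ is NP-hard, even if the error requirement is relaxed to $f(x)\le rf_\gamma+1$. A randomised polynomial-time method with success probability $2/3$ would imply $\mathrm{NP}=\mathrm{RP}$. □

*Proof:* See Appendix A. ■

*Remark 1:* For $r=1$ and $\kappa\ge8$, Theorem 3 excludes models with $\kappa\gamma/8$ variables. Every restricted condition number of $G$ is at most $\kappa$. Taking $\kappa$ large therefore gives the barrier of [7] under $\mathrm{NP}\ne\mathrm{RP}$, with no expansion hypothesis. The hard instances have $\gamma$ proportional to $n$. Appending an identity block with zero response gives the same result with $\gamma\le n^\delta$, for any fixed $\delta>0$. □

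The constant in (9) is close to the best possible. To see this, we round the perspective relaxation [12], [13].

*Theorem 4:* If $r>1+\kappa\varphi(s)$, an $(s,r)$-approximation can be computed in polynomial time on $\mathcal C(\kappa)$. □

Suppose that $\mathrm P\ne\mathrm{NP}$, and let $r^\star(\kappa,s)$ be the infimum of the error factors attainable in polynomial time. Theorems 3 and 4 give
$$
\kappa\,\varphi(2s)\le r^\star(\kappa,s)\le1+\kappa\,\varphi(s). \tag{10}
$$
The two sides differ by a factor of two in model size and by an additive one in the error factor.

## V. Consequences for the choice of a predictor

Predictors are commonly chosen by fixing the cardinality, by penalising it, or by maximising the explained sum of squares. The following result gives the approximability of each criterion up to a constant factor.

*Corollary 2:* Fix $\kappa>8$, and consider the class $\mathcal C(\kappa)$.

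1. Minimising $f(x)$ subject to $\|x\|_0\le\gamma$ is NP-hard within any factor below $(3-2\sqrt2)\kappa$. Thresholding attains the factor $\kappa$.
2. Minimising $f(x)+\lambda\|x\|_0$ is NP-hard within the factor $\sqrt{\kappa/8}$, even for $\lambda=2$. For every $\lambda>0$, the best model on the cost-rule path with $\rho=\sqrt{\alpha\beta}$ attains the factor $\lceil4\sqrt\kappa\rceil$.
3. It is NP-hard to attain the fraction $8/\kappa$ of the maximum of $\|y\|^2-f(x)$ subject to $\|x\|_0\le\gamma$. □

For the third criterion, the result of Das and Kempe [14] shows that ordinary forward selection attains the fraction $1-\exp(-1/\kappa)$. Their guarantee therefore has the optimal order in $\kappa$, unless $\mathrm P=\mathrm{NP}$.

## VI. Conclusions

For full-rank least squares with fixed condition number $\kappa$, efficient subset selection requires the product of the size and error factors to be at least of order $\kappa$, unless $\mathrm P=\mathrm{NP}$. Stepwise Tikhonov selection with the cost rule attains this order along the whole trade-off.

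These results concern worst-case fitting error, and make no claim about cross-validation error on a particular dataset. The exact value of $r^\star(\kappa,s)$ remains open, as does a matching lower bound when $\kappa$ grows with $n$.

## Appendix A. Technical details

We first prove the results of Section III, using Lemmas 1 and 2. We then state the two published results needed for the reduction, and prove Lemma 3 and Theorem 2. The remaining proofs follow.

Define
$$
H=G(G+\rho I)^{-1},\qquad h_-=\frac\alpha{\alpha+\rho},\qquad h_+=\frac\beta{\beta+\rho}.
$$
Comparing eigenvalues gives
$$
h_-I\preceq H\preceq h_+I,\qquad(\alpha+\rho)H\preceq G\preceq(\beta+\rho)H. \tag{11}
$$
With $\kappa=\beta/\alpha$ and $r$ as in (6), we also have $h_+/h_-=\kappa/r$.

Let $v^{(k)}$ minimise $\|v-b\|_H^2$ over vectors supported on $\mathcal S^{(k)}$, and let $E_k$ be the minimum. Put
$$
g^{(k)}=H(b-v^{(k)}),\qquad\theta_k=\|g^{(k)}\|_\infty .
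$$
By optimality, $g^{(k)}$ vanishes on $\mathcal S^{(k)}$. The elimination of the ridge component in the next lemma is familiar from sparse-plus-dense estimation [15].

*Lemma 1:* For $i\notin\mathcal S^{(k)}$, we have $x_i^{(k)}=g_i^{(k)}$ and $h_-\le d_i^{(k)}\le h_+$. Moreover,
$$
E_k-E_{k+1}=(x_\ell^{(k)})^2/d_\ell^{(k)}. \tag{12}
$$
□

*Proof of Lemma 1:* The sum in (4) is the minimum of $\|x-v\|^2$ over $v$ supported on $\mathcal S^{(k)}$. For fixed $v$, the function $\|x-b\|_G^2+\rho\|x-v\|^2$ is minimised at $x=v+H(b-v)$, with value $\rho\|v-b\|_H^2$. Hence $x^{(k)}=v^{(k)}+g^{(k)}$, and the optimal cost of (4) is $f(b)+\rho E_k$. The cost reduction formula of [1] now gives (12).

Next, $I-Z^{(0)}=H$. On the unselected indices, the update of $I-Z^{(k)}$ is one step of Gaussian elimination. Thus $d_i^{(k)}$ is a diagonal element of a Schur complement of $H$. Equivalently, it is the minimum of $\|w\|_H^2$ over $w$ supported on $\mathcal S^{(k)}\cup\{i\}$ with $w_i=1$. This minimum lies in $[h_-,h_+]$. ■

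The next lemma starts from the usual comparison inequality for greedy methods, as in [4], [5], and treats each coefficient separately.

*Lemma 2:* Let $c>0$, and suppose that $E_k-E_{k+1}\ge c\,\theta_k^2$ for all $k<p$. If $p\ge4\gamma/(ch_-)$, then $E_p\le\|u-b\|_H^2$ for every $u$ with $\|u\|_0\le\gamma$. □

*Proof of Lemma 2:* The case $u=0$ is immediate. Otherwise, put $\Delta_k=E_k-\|u-b\|_H^2$. Expanding about $v^{(k)}$ gives
$$
\Delta_k=2u^\top g^{(k)}-\|u-v^{(k)}\|_H^2\le\sum_{i\notin\mathcal S^{(k)}}\big(2\theta_k|u_i|-h_-u_i^2\big)\le\Phi(\theta_k),
$$
where
$$
\Phi(\theta)=\sum_i\max\{0,\,2\theta|u_i|-h_-u_i^2\}.
$$
The function $\Phi$ is continuous and unbounded, and it is strictly increasing where it is positive. Let $\Theta$ be its inverse on $(0,\infty)$.

Suppose that $\Delta_p>0$. For $k<p$, we then have $\Delta_k\ge\Delta_{k+1}>0$ and $\theta_k\ge\Theta(\Delta_k)$. Therefore
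$$
c\le\frac{\Delta_k-\Delta_{k+1}}{\Theta(\Delta_k)^2}\le\int_{\Delta_{k+1}}^{\Delta_k}\frac{dt}{\Theta(t)^2}.
$$
Summing over $k$ and substituting $t=\Phi(\theta)$, we obtain
$$
cp<\int_0^\infty\frac{dt}{\Theta(t)^2}=\sum_{i:\,u_i\ne0}\int_{h_-|u_i|/2}^\infty\frac{2|u_i|}{\theta^2}\,d\theta\le\frac{4\gamma}{h_-}.
$$
This contradicts the assumption on $p$. ■

*Proof of Theorem 1:* If $p=n$, then $\hat x^{(p)}=b$, so assume $p<n$. By Lemma 1, the cost rule satisfies the hypothesis of Lemma 2 with $c=1/h_+$. For the magnitude rule,
$$
E_k-E_{k+1}=d_\ell^{(k)}\left(\frac{x_\ell^{(k)}}{d_\ell^{(k)}}\right)^2\ge h_-\frac{\theta_k^2}{h_+^2},
$$
so we may take $c=h_-/h_+^2$. The resulting step counts are $4(\kappa/r)\gamma$ and $4(\kappa/r)^2\gamma$.

Let $u$ attain $f_\gamma$. The optimality of the final least squares fit, Lemma 2 and (11) give
$$
\|\hat x^{(p)}-b\|_G^2\le\|v^{(p)}-b\|_G^2\le(\beta+\rho)E_p\le(\beta+\rho)\|u-b\|_H^2\le r\|u-b\|_G^2 .
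$$
This is (7). ■

*Proof of Corollary 1:* If $r\ge\beta/\alpha$, use (3). If $r=1$, use ordinary OLS. Lemma 2 applies to it with $H$ replaced by $G$, $h_-=\alpha$ and $c=1/\beta$.

Otherwise, choose a rational $r'\in(1,r]$ with $sr'\ge4\kappa$, and apply Theorem 1 with $\rho=(\beta-r'\alpha)/(r'-1)$. Each iterate solves a rational linear system of polynomial size, so exact arithmetic takes polynomial time. ■

*Proof of Proposition 1:* Put $\mu=5r/\kappa\le5/13$. Take orthonormal vectors $o,o',o_1,\dots,o_N$, and let $w=o'+N^{-1/2}\sum_jo_j$. Let $\Gamma$ be the Gram matrix of
$$
o+\sqrt\mu\,w,\quad-o+\sqrt\mu\,w,\quad\sqrt\mu\,o_1,\ \dots,\ \sqrt\mu\,o_N .
$$
Its eigenvalues belong to $\{2,\ \mu,\ \mu(5\pm\sqrt{17})/2\}$, and hence to $[2r/\kappa,2]$. Set
$$
H=\tfrac12h_+\Gamma,\qquad G=\rho H(I-H)^{-1},\qquad A=G^{1/2},\qquad y=A(1,1,0,\dots,0)^\top .
$$
Then (1) holds and $f_2=0$.

Rescaling $H$ changes neither ranking, so we compute with $\Gamma$. Suppose that only indices among the last $N$ have been selected. Each remaining index in that group has $g_i=2\mu/\sqrt N$ and $d_i=\mu$. Each of the first two indices has $|g_i|\le4\mu$ and $d_i\ge1$.

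The magnitude rule therefore selects the last $N$ indices first if $2/\sqrt N>4\mu$. The cost rule does so if $4\mu/N>16\mu^2$. These are the stated conditions on $N$. Since $A$ is invertible, the resulting fit has positive error. ■

We now turn to the reduction. A *label cover instance* consists of a regular graph $(V,\mathcal E)$ and two maps
$$
\pi_{e,v},\pi_{e,w}:\{1,\dots,R\}\to\{1,\dots,R'\}
$$
for each edge $e=\{v,w\}$. A labelling $L$ satisfies $e$ if $\pi_{e,v}(L(v))=\pi_{e,w}(L(w))$.

*Fact 1 (Smooth Label Cover [9], [16], in the form stated in [10]):* For all $\zeta,\nu>0$, there are integers $R,R'$ depending on $(\zeta,\nu)$, and an integer $t$ depending only on $\zeta$, for which it is NP-hard to distinguish the following cases.

- *Yes:* some labelling satisfies every edge.
- *No:* every labelling satisfies less than a fraction $\zeta$ of the edges.

This holds for instances with three further properties:

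1. For each vertex $v$ and labels $i\ne j$, at most a fraction $\nu$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(j)$.
2. Each preimage $\pi_{e,v}^{-1}(c)$ has at most $t$ elements.
3. Any set of $\delta|V|$ vertices spans at least $(\delta^2/2)|\mathcal E|$ edges. □

*Fact 2 (Berry–Esseen bound in Wasserstein distance [17]):* There is an absolute constant $C_0$ with the following property. Let $X$ be a finite sum of independent zero-mean variables, each bounded in magnitude by $B$. Let $Y$ be a zero-mean Gaussian variable with the same variance. Then $|\mathbb E\,h(X)-\mathbb E\,h(Y)|\le C_0B$ for every 1-Lipschitz function $h$. □

Call a family $z=(z_v)_{v\in V}$, with $z_v\in\mathbb R^R$, *consistent* if
$$
\sum_{i\in\pi_{e,v}^{-1}(c)}z_v(i)=\sum_{j\in\pi_{e,w}^{-1}(c)}z_w(j)\quad\text{for all }e=\{v,w\}\text{ and all }c. \tag{13}
$$
The consistent families form a linear space. The next lemma is a form of the decoding argument in [9], [10]. We include its proof for completeness.

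*Lemma 3:* For all $\delta,\eta\in(0,1)$ and $M\ge1$, there are $\zeta,\nu>0$ with the following property. In a no-instance of Fact 1, for every consistent $z$, the set
$$
V'=\{v:\ \|z_v\|\le M,\ \|z_v\|_\infty>\eta\}
$$
has fewer than $\delta|V|$ elements. □

*Proof of Lemma 3:* Choose, in this order,
$$
\zeta=\frac{\delta^2\eta^4}{64M^4},\qquad t=t(\zeta),\qquad\Lambda=\frac{16t^2M^2}{\eta^2},\qquad\nu=\frac{\delta^2}{4\Lambda^2}.
$$
Suppose that $|V'|\ge\delta|V|$. For $v\in V'$, define
$$
J_v=\{i:|z_v(i)|\ge\eta/(4t)\},\qquad J_v'=\{i:|z_v(i)|\ge\eta/2\}.
$$
Then $|J_v|\le\Lambda$ and $1\le|J'_v|\le4M^2/\eta^2$.

Call an edge $e=\{v,w\}$ inside $V'$ *good* if $\pi_{e,v}$ is injective on $J_v$ and $\pi_{e,w}$ is injective on $J_w$. By property 1, injectivity fails at $v$ for at most a fraction $\nu\Lambda^2/2$ of its edges. By regularity, at most $\nu\Lambda^2|\mathcal E|=\delta^2|\mathcal E|/4$ edges inside $V'$ fail to be good. Property 3 then leaves at least $\delta^2|\mathcal E|/4$ good edges.

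Consider a good edge. Choose $i$ with $|z_v(i)|>\eta$, and put $c=\pi_{e,v}(i)$. The other elements of $\pi_{e,v}^{-1}(c)$ lie outside $J_v$. By property 2, the left side of (13) therefore has magnitude greater than $3\eta/4$.

On the right side, the labels outside $J_w$ contribute at most $\eta/4$ in magnitude, and at most one label belongs to $J_w$. Hence some $j\in J'_w$ has $\pi_{e,w}(j)=c$.

Label each $v\in V'$ independently and uniformly from $J'_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $\eta^4/(16M^4)$. Some labelling thus satisfies at least a fraction $\zeta$ of all edges, which is a contradiction. ■

*Proof of Theorem 2:* Choose $M\ge1$ and $\eta\in(0,1)$ such that
$$
\frac1{\sigma^2(q-1)M^2}\le\frac\varepsilon3,\qquad3C_0q\eta\le\frac\varepsilon3. \tag{14}
$$
Take $\zeta,\nu$ from Lemma 3 with $\delta=\varepsilon/3$, and take an instance from Fact 1.

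*Construction.* Write $q=N/D$ with positive integers $N>D$. Define $\xi$ on $\{1,\dots,N\}$ by
$$
\xi(j)=\begin{cases}q-1,&j\le D,\\-1,&j>D.\end{cases}
$$
Under the uniform distribution, $\xi$ has mean zero and variance $q-1$. Also, $|\xi|\le q$.

Index the coordinates of $\mathbb R^n$ by the pairs $(v,\omega)\in V\times\{1,\dots,N\}^R$. Thus $n=|V|N^R$, and $n/q$ is an integer. Define the linear map
$$
(Fz)(v,\omega)=\sum_{i=1}^Rz_v(i)\,\xi(\omega_i).
$$
For uniform $\omega$, the variables $\xi(\omega_i)$ are independent. Hence
$$
\mathbf 1^\top Fz=0,\qquad\frac{\|Fz\|^2}n=\frac{q-1}{|V|}\sum_v\|z_v\|^2. \tag{15}
$$
Let $P$ be the orthogonal projector onto $\{Fz:z\text{ is consistent}\}$, and set
$$
A=I-(1-\sigma)P .
$$
The eigenvalues of $A$ lie in $\{\sigma,1\}$. Since $N$ and $R$ are constants, $A$ is computable in polynomial time by rational linear algebra.

By (15), $P\mathbf 1=0$. Splitting $\mathbf 1-Ax$ into its components in the kernel and range of $P$ gives
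$$
f(x)=\|\mathbf 1+Px-x\|^2+\sigma^2\|Px\|^2. \tag{16}
$$

*Yes-instances.* Let $L$ satisfy every edge, and let $z_v$ be the indicator vector of the label $L(v)$. This family is consistent. Put $u=\mathbf 1+Fz$. Then $u(v,\omega)$ equals $q$ when $\omega_{L(v)}\le D$, and is zero otherwise. Hence $\|u\|_0=n/q$. Since $Pu=Fz$, equations (15) and (16) give $f(u)=\sigma^2(q-1)n$.

*No-instances.* Fix $x$. We may assume that $f(x)\le n$, since otherwise (8) holds. Write $Px=Fz$ with $z$ consistent. By (15) and (16),
$$
\frac1{|V|}\sum_v\|z_v\|^2\le\frac1{\sigma^2(q-1)}.
$$
By Markov's inequality and (14), at most a fraction $\varepsilon/3$ of the vertices have $\|z_v\|>M$. Lemma 3 then shows that at least a fraction $1-2\varepsilon/3$ of the vertices satisfy
$$
\|z_v\|_\infty\le\eta. \tag{17}
$$

Define $\psi(w)=\min\{(1+w)^2,2\}$. Consider the contribution of one coordinate to
$$
\|\mathbf 1+Fz-x\|^2+2\|x\|_0,
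$$
and let $w$ be the value of $Fz$ there. The contribution is $(1+w)^2$ if $x$ vanishes at that coordinate, and is at least $2$ otherwise. By (16),
$$
\frac{f(x)+2\|x\|_0}n\ge\frac1{|V|}\sum_v\mathbb E_\omega\,\psi\big((Fz)(v,\omega)\big). \tag{18}
$$

The function $\psi$ is nonnegative and 3-Lipschitz. It also satisfies
$$
\psi(w)+\psi(-w)\ge2 .
$$
Indeed, either one of the two terms equals $2$, or their sum is $2+2w^2$. Consequently, $\mathbb E\,\psi(Y)\ge1$ for every zero-mean Gaussian variable $Y$, whatever its variance.

If $v$ satisfies (17), then $(Fz)(v,\omega)$ is a sum of independent zero-mean variables bounded by $q\eta$. By Fact 2 and (14), the expectation for this vertex in (18) is at least $1-\varepsilon/3$. The right side of (18) is therefore at least
$$
(1-2\varepsilon/3)(1-\varepsilon/3)\ge1-\varepsilon .
$$
This proves (8). ■

*Proof of Theorem 3:* Put $q_*=2s+\sqrt{2s(2s-1)}$. Direct calculation gives
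$$
\frac{1-2s/q_*}{q_*-1}=\varphi(2s).
$$
Thus (9) is equivalent to $r(q_*-1)/\kappa+2s/q_*<1$. It also implies $\kappa>1$. By continuity, there are rational numbers $q>1$, $\sigma\in[\kappa^{-1/2},1)$ and $\varepsilon>0$ with
$$
r\sigma^2(q-1)+\frac{2s}q\le1-2\varepsilon .
$$
Apply Theorem 2, and set $\gamma=n/q$, $\alpha=\sigma^2$ and $\beta=1$. The resulting instance belongs to $\mathcal C(\kappa)$.

On a yes-instance, any $x$ with $\|x\|_0\le\lceil s\gamma\rceil$ and $f(x)\le rf_\gamma+1$ satisfies
$$
f(x)+2\|x\|_0\le(1-2\varepsilon)n+3<(1-\varepsilon)n,
$$
provided that $n>3/\varepsilon$. Smaller instances can be decided by enumeration. On a no-instance, no vector satisfies this inequality. Testing the output therefore decides the promise problem. The test never accepts a no-instance, which gives the statement for randomised methods. ■

*Proof of Theorem 4:* Put $p=\lceil s\gamma\rceil$. If $\|b\|_0\le p$, return $b$. Otherwise, minimise
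$$
J(x,z)=\|x-b\|_G^2+\alpha Q,\qquad Q=\sum_ix_i^2\Big(\frac1{z_i}-1\Big),
$$
over $x$ and over $z\in[0,1]^n$ with $\sum_iz_i\le\gamma$. Here $z_i=0$ forces $x_i=0$, and the corresponding term is zero.

This problem is convex because $G\succeq\alpha I$. Taking $x$ to be an optimal sparse vector and $z$ to indicate its support shows that $\min J\le f_\gamma-f(b)$. Moreover,
$$
f_\gamma-f(b)\ge\alpha\min_{b_i\ne0}b_i^2 .
$$
Thus, for any fixed $\varepsilon>0$, convex programming with polynomially many bits of accuracy gives a feasible point with $J\le(1+\varepsilon)(f_\gamma-f(b))$.

Let $x'$ retain the $p$ elements of $x$ with the largest magnitude, and let $\tau$ be the $p$-th largest magnitude. Put $\chi_i=\min\{|x_i|,\tau\}$ and $w=s+\sqrt{s(s-1)}$. Then
$$
x_i^2\Big(\frac1{z_i}-1\Big)+w^2\tau^2z_i\ge2w\tau\chi_i-\chi_i^2\ge(2w-1)\chi_i^2 .
$$
Summing over $i$ yields
$$
Q+w^2\tau^2\gamma\ge(2w-1)\big(p\tau^2+\|x-x'\|^2\big).
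$$
Since $w^2=(2w-1)s$ and $2w-1=1/\varphi(s)$, it follows that $\|x-x'\|^2\le\varphi(s)Q$. The triangle and Cauchy–Schwarz inequalities now give
$$
\|x'-b\|_G^2\le\Big(\|x-b\|_G+\sqrt{\beta\varphi(s)Q}\Big)^2\le\big(1+\kappa\varphi(s)\big)J .
$$
For sufficiently small $\varepsilon$, the vector $x'$ satisfies (2). ■

*Proof of Corollary 2:* Part 1 follows from Theorem 3 with $s=1$, and from (3).

For the upper bound in part 2, let $u$ minimise the penalised cost, and put $\gamma=\|u\|_0$. The choice $\rho=\sqrt{\alpha\beta}$ gives $r=\sqrt{\beta/\alpha}$. By Theorem 1, some model on the path, which includes the empty model, has error at most $\sqrt\kappa f(u)$ and at most $\lceil4\sqrt\kappa\rceil\gamma$ variables.

For the lower bound in part 2, consider Theorem 2 with $q=\sqrt{2\kappa}$ and $\sigma^2=1/\kappa$. A yes-instance has optimal penalised cost at most
$$
\big(\sqrt{8/\kappa}-1/\kappa\big)n .
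$$
After multiplication by $\sqrt{\kappa/8}$, this remains below $(1-\varepsilon)n$ for small $\varepsilon$. By (8), such an approximation distinguishes the two cases.

For part 3, take $q=(\kappa+1)/2$, $\sigma^2=1/\kappa$ and $\gamma=n/q$. On a yes-instance, the optimal explained sum of squares is at least $n(\kappa+1)/(2\kappa)$. On a no-instance, (8) bounds it by $(4/(\kappa+1)+\varepsilon)n$. The two cases are distinguished for small $\varepsilon$, because
$$
\frac8\kappa\cdot\frac{\kappa+1}{2\kappa}>\frac4{\kappa+1}.
$$
In both parts the inequalities are strict. We may therefore replace $q$ and $\sigma$ by nearby rational numbers with $\sigma^2\ge1/\kappa$, as Theorem 2 requires. ■
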